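# Assured Accuracy Crowdsourcing without True Labels: Tight Bounds on Exploration

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A requester seeks the cheapest set of crowd workers whose majority vote errs with probability below $\alpha$. Assume that $n\ge5$ workers err independently, each with probability at most $1/2$, and that the whole pool meets a target $\alpha\le1/10$. For a tolerance $\varepsilon\le\alpha/1280$ and a failure probability $\mu\le1/10$, we show that

$$\Theta\left(\frac{\alpha\ln(n/\mu)+n\alpha^2\ln(1/\alpha)}{\varepsilon^2}\right)$$

exploration rounds are necessary and sufficient in the worst case. For the surrogate constraint of Jain, Gujar, Zoeter and Narahari, the answer is $\Theta(\alpha\ln(n/\mu)/\varepsilon^2)$. The upper bounds are attained by a truthful mechanism that never sees a true label. The lower bounds hold even if all true labels and costs are revealed.

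**Keywords:** Mechanism Design, Multi-armed Bandit, Crowdsourcing, Unsupervised Learning

## 1. INTRODUCTION

Suppose that an archive pays a panel of specialists to judge whether documents are authentic. It promises an error rate and wants the cheapest panel that keeps the promise. The specialists' skills are unknown and their costs are private. Nobody will later reveal which verdicts were right.

Jain et al. [1] introduced the Assured Accuracy Bandit for such problems, assuming that the true label is revealed after each task. Their main theorem bounds the number of exploration rounds by $8n^2\Delta^{-2}\ln(1/\mu')$, where $\Delta$ is a gap to the accuracy threshold and $\mu'\approx2\mu/n$. It concerns a surrogate for the error probability.

The strongest earlier result we know for this problem is the journal version [2], which also uses true labels. For a monotone error function with modulus of continuity $h$, its analysis needs order $\ln(n/\mu)/h^{-1}(\Delta)^2$ verified answers per worker. Its lower bound uses two workers, so it does not settle the dependence on $n$.

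We dispense with the true labels and obtain the following orders, under the assumptions in the abstract.

| | True labels | Surrogate | Exact error |
|---|---|---|---|
| [1] | needed | $n^2\ln(n/\mu)/\Delta^2$ | not treated |
| [2], with the best $h$ | needed | $\ln(n/\mu)/\Delta^2$ | $n\ln(n/\mu)/\Delta^2$ |
| Theorem 1 | not used | $\alpha\ln(n/\mu)/\Delta^2$ | $\big(\alpha\ln(n/\mu)+n\alpha^2\ln(1/\alpha)\big)/\Delta^2$ |

When $\Delta$ is unknown, a union bound over checkpoints adds $\alpha\ln\ln(4\alpha/\Delta)/\Delta^2$ to our bounds. Theorem 2 shows that the last row is optimal for all sufficiently small $\Delta$, even with true labels. If true labels are available, our surrogate bound holds under the assumptions of [1] alone.

Learning qualities without true labels goes back to Dawid and Skene [3]. We borrow the split into three groups from Zhang et al. [4], and triangulation of correlations from [4] and Bonald and Combes [5]. The bound in [5] has a factor that can be of order $n^2$ under our assumptions, and the EM analysis of Gao and Zhou [6] needs at least $n^2$ tasks. Liu and Liu [7] select workers using the majority as a proxy label. Didwania et al. [8] give unsupervised accuracy and cost guarantees for classes of workers with known prices. Our task is different: we must certify all subsets of the pool at once, at the best rate possible with true labels.

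## 2. THE MODEL

There are $T$ binary tasks and a pool $\mathcal N=\{1,\dots,n\}$. On a task with true label $y\in\{\pm1\}$, worker $i$ answers $yZ_i$, where $Z_i=-1$ with probability $p_i=1-q_i\in[0,1/2]$ and $Z_i=1$ otherwise. These signs are independent across workers and tasks, and independent of the true labels. Put $\theta_i=1-2p_i$ and $\theta(S)=\sum_{i\in S}\theta_i$. Worker $i$ has a private cost $c_i\in[0,\bar c]$ per task and is strategic only in bidding it.

### 2.1 The Assured Accuracy Framework

We consider two error functions, both equal to 1 on the empty set.

- The **exact error** $f_S(p)$ is the probability that at least half of $S$ is wrong.
- The **surrogate** $g_S(p)$ of [1] is the product of the $\lceil|S|/2\rceil$ largest $p_i$ in $S$.

We have $g_S\le f_S$, so the surrogate alone does not assure accuracy. Let $\phi$ denote either function. Deleting a member of an even set never increases $\phi$, so odd sets suffice.

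A set is *feasible* if $\phi_S(p)<\alpha$, and *optimal* if it is a cheapest feasible set. It is *$\varepsilon$-optimal* if it is feasible and costs no more than any set with $\phi_S(p)\le\alpha-\varepsilon$. The gap is

$$\Delta=\min_{|S|\text{ odd}}|\phi_S(p)-\alpha|.$$

This is at least the gap of [2], which minimizes over all sets. For $\varepsilon\le\Delta$, every $\varepsilon$-optimal set is optimal. Throughout, $\mu\le1/10$. We assume

$$n\ge5,\qquad \alpha\le1/10,\qquad f_{\mathcal N}(p)<\alpha. \tag{A}$$

In particular $\Delta\le\alpha$.

Some restriction on $n$ and $\alpha$ is unavoidable without true labels. Take equal costs, uniformly random true labels and $p=(0,3\alpha/2,1/2)$. The pool is feasible, but swapping the first two workers changes the optimum without changing the law of the answers. The same happens for $\alpha=1/4$ and $p=(0,0.3,\frac12,\frac12,\frac12)$.

Write $\ell=\ln(1/\alpha)$ and

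$$H(\delta)=\begin{cases}\alpha\ln(n/\delta)&\text{if }\phi=g,\\ \alpha\ln(n/\delta)+n\alpha^2\ell&\text{if }\phi=f.\end{cases}$$

The letters $C,c$ denote positive absolute constants that may change between occurrences. A set of size $2m+1$ is *large* if $m\ge144\ell$, and *small* otherwise. Let $\mathcal N_0$ be $\mathcal N$, with worker $n$ removed if $n$ is even. Then $f_{\mathcal N_0}(p)<\alpha$.

## 3. THE LABEL-FREE CCB ALGORITHM

Like the Constrained Confidence Bound (CCB) algorithm of [1], Algorithm 1 explores with the whole pool and then commits. It answers each task by majority vote and halts after $T$ tasks. Here $K$ is a sufficiently large absolute constant.

**ALGORITHM 1: Label-Free CCB**

**Input:** $\alpha$, $\mu$, $T$, the bids, and a tolerance $\varepsilon\in[0,\alpha/2]$.

1. For $j=1,2,\dots$:
   - If $\varepsilon=0$, set $r=\alpha2^{-j-1}$ and $\delta=\mu/(2j^2)$. Otherwise set $r=\varepsilon/3$ and $\delta=\mu$.
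   - *Explore.* Select $\mathcal N$ until $\lceil KH(\delta)/r^2\rceil$ tasks have been completed in total.
   - Compute the estimates $\hat\phi_S$ of Section 3.3 for all odd $S$.
   - Leave the loop if $\varepsilon>0$, or if $|\hat\phi_S-\alpha|>r$ for all odd $S$.
2. Let $\mathcal A=\{\mathcal N\}\cup\{S\text{ odd}:\hat\phi_S<\alpha-r\}$.
3. *Exploit.* Give all remaining tasks to the member of $\mathcal A$ with the least total bid, breaking ties by a fixed order.

### 3.1 Sensitivity of a Majority Vote

**Lemma 3.1** *Let $|S|=2m+1$, $z\in[0,1/2]^n$, $f=f_S(z)$ and $I_j=\partial f_S(z)/\partial z_j$.*

*(a) We have $z_jI_j\le f$, $\;I_j\le|S|^{-1/2}$ and $I_j\le4f+2e^{-m/16}$.*

*(b) If $S$ is large and $f\le2\alpha$, then $I_j\le C\alpha\sqrt{\ell/|S|}$.*

*(c) If $S$ is large and $f\le\alpha$, deleting at most three members leaves exact error at most $11\alpha$.*

*(d) If $m\ge2$, then $\sum_jI_j+2f\le3/4+|S|^2f$.*

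**Proof.** The case $m=0$ is immediate. For $j\in S$, $I_j$ is the probability that exactly $m$ other members are wrong, so $z_jI_j\le f$.

View worker $i$ as tossing a fair coin with probability $2z_i$ and knowing the answer otherwise. Put $\pi(u,v)=\binom uv2^{-u}$. If $d$ is the number of members other than $j$ who know the answer, then

$$I_j=\mathbb E\,\pi(2m-d,m),\qquad f\ge\mathbb E\sum_{v\ge1}\pi(2m-d,m+v).$$

Increasing $d\le m$ by one multiplies $\pi(2m-d,m)$ by $1-d/(2m-d)\le e^{-d/(2m)}$. Since $\pi(2m,m)\le(2m+1)^{-1/2}$, it follows that

$$\pi(2m-d,m)\le|S|^{-1/2}\min\{1,\,2e^{-d^2/(4m)}\}. \tag{1}$$

(a) The second bound follows from (1). For the third, use (1) when $d>m/2$, and $\pi(2m-d,m)\le4\pi(2m-d,m+1)$ otherwise.

(b) Let $D=2\sqrt{m\ell}$ and $J=\lfloor m/(6D)\rfloor$, so that $1\le J\le D$. For $d\le D$ and $1\le v\le J$,

$$\frac{\pi(2m-d,m+v)}{\pi(2m-d,m+v-1)}=1-\frac{d+2v-1}{m+v}\ge1-\frac{3D}m .$$

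Each of the first $J$ terms in the sum bounding $f$ is therefore at least $\pi(2m-d,m)/2$. Using (1) for $d>D$, we get $I_j\le2f/J+2\alpha|S|^{-1/2}$.

(c) Let $W$ count the wrong members of $S$, and let $u$ count those who toss coins. The error after deletion is at most $P(W\ge m-1)$. If $u\ge3m/2$, then $\pi(u,m-1)\le2\pi(u,m)\le6\pi(u,m+1)$, so these values of $u$ contribute at most $10f$. If $u<3m/2$, Hoeffding's inequality gives $P(W\ge m-1\mid u)\le e^{-m/48}\le\alpha$.

(d) Counting pivotal members gives $\sum_jI_j=(m+1)P(W\in\{m,m+1\})$. For $u>m$ we have $\pi(u,m)\le(m+1)\pi(u,m+1)$, so $P(W=m)\le2^{-m}+(m+1)f$. Hence $\sum_jI_j\le(m+1)2^{-m}+(m+1)(m+2)f$, which implies the claim. ∎

**Lemma 3.2** *Let $S$ be odd, and let it be small if $\phi=f$. Suppose $x\in[0,1/2]^n$ satisfies $|x_j-p_j|\le\gamma\sqrt{p_j+\alpha}$ for all $j$, where $\gamma\le\sqrt\alpha/2$. At every point $z$ of the segment from $p$ to $x$ with $\phi_S(z)\le2\alpha$,*

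$$\sum_j\partial_j\phi_S(z)\,|x_j-p_j|\le C\gamma\sqrt\alpha .$$

*For $\phi=g$, we cut the segment into finitely many pieces on which $g_S$ is a fixed product, and differentiate that product.*

**Proof.** Write $I_j=\partial_j\phi_S(z)$ and $|S|=2m+1$. Since $|x_j-p_j|\le(p_j+\alpha)/2$, we have $p_j+\alpha\le2(z_j+\alpha)$. Also $I_j(z_j+\alpha)\le3\alpha$. Thus $I_j|x_j-p_j|\le\gamma\sqrt{6\alpha I_j}$.

For $g$, we have $\sum_j\sqrt{I_j}\le(m+1)2^{-m/2}\le C$. For $f$, Lemma 3.1(a) gives $\sum_j\sqrt{I_j}\le(2m+1)(\sqrt{8\alpha}+\sqrt2e^{-m/32})$. This is at most $C$ because $m<144\ell$ and $\ell\sqrt\alpha\le1$. ∎

### 3.2 Learning the Qualities

Fix $t$ exploration rounds and $\delta\le1/10$. Put $L=\ln(n/\delta)$ and $\eta=\sqrt{L/t}$. In this subsection we assume $\eta\le c_0\sqrt\alpha$, for a sufficiently small absolute constant $c_0$.

Let $\langle\cdot\rangle$ denote the average over the $t$ rounds. The estimators use only statistics that are unchanged when all signs in a round are flipped, so they can be computed from the answers. Estimates of $p_i$ are clipped to $[0,1/2]$, and are arbitrary if their formulas are undefined.

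We use at most $Cn^7$ concentration events, each failing with probability at most $2e^{-C'L}$, where the constant $C'$ can be taken as large as needed. They therefore hold together with probability at least $1-\delta$. The next two lemmas hold on this event. For the frequency $\hat d$ of an event of probability $d$, we use Bernstein's inequality in the form

$$|\hat d-d|\le C(\eta\sqrt d+\eta^2). \tag{2}$$

**The first estimate.** Let $V_A=\sum_{i\in A}Z_i$ and $M_{AB}=\langle V_AV_B\rangle$. Split $\mathcal N$ into three consecutive intervals so as to maximize the least of their three pairwise values $M_{AB}$. For a block $B$, with other blocks $A$ and $A'$, set

$$\hat s_B=(M_{AB}M_{A'B}/M_{AA'})^{1/2}.$$

Let $B(i)$ be the block that cyclically follows the block containing $i$. Define $\tilde p$ by $1-2\tilde p_i=\langle Z_iV_{B(i)}\rangle/\hat s_{B(i)}$.

**Lemma 3.3** *We have $\|\tilde p-p\|_\infty\le C\eta$. Moreover, for every $S$,*

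$$\sum_{i\in S}|\tilde p_i-p_i|\le C\eta\,\theta(S)+C\sqrt{|S|(n+L)/t}.$$

**Proof.** *A balanced split exists.* Write $|\mathcal N_0|=2m+1$, so $m\ge2$. Give any two members error probability $0$ and all the others $1/2$. The majority error is then $1/2-\pi(2m,m)\ge1/8$. Lowering the others to their true $p_i$ brings it below $1/10$. By Lemma 3.1(a), their $\theta_i$ sum to at least $\sqrt{|\mathcal N_0|}/20$.

Hence $s:=\theta(\mathcal N)\ge c\sqrt n$, and deleting any two workers leaves $\theta$-mass at least $\max\{c\sqrt n,s-2\}\ge3\kappa s$, for an absolute constant $\kappa>0$. Take the shortest prefix of mass at least $\kappa s$, and then the shortest following interval of mass at least $\kappa s$. Without their last members these have total mass below $2\kappa s$. So the remaining interval also has mass at least $\kappa s$.

*Concentration.* For each interval $B$, the variable $V_B-\theta(B)$ is sub-Gaussian with variance proxy $n$. Thus $|\langle V_B\rangle-\theta(B)|\le Cs\eta$. Also $\mathbb E\exp((V_B-\theta(B))^2/4n)\le\sqrt2$. By Markov's inequality, $\langle(V_B-\theta(B))^2\rangle\le8n$ except with probability $e^{-t}$. Hence $\langle V_B^2\rangle\le Cs^2$.

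For $i\notin B$ let $Y_{iB}=\langle(Z_i-\theta_i)V_B\rangle$. Condition on the signs in $B$ and fix $a\in\{-1,0,1\}^{\mathcal N\setminus B}$. By Hoeffding's inequality, except with probability $2e^{-x}$,

$$\Big|\sum_ia_iY_{iB}\Big|\le\sqrt{2x\|a\|_1\langle V_B^2\rangle/t}. \tag{3}$$

Apply (3) with $x=CL$ to indicators of intervals, including singletons. Apply it with $x=C(n+L)$ to all of the at most $3^n$ vectors $a$.

*The error.* For disjoint intervals $A,B$ we have $M_{AB}=\theta(A)\langle V_B\rangle+\sum_{i\in A}Y_{iB}$. This is within $Cs^2\eta$ of $\theta(A)\theta(B)$. Comparison with the balanced split shows that every chosen block has $\theta(B)\ge cs$, and therefore $|\hat s_B/\theta(B)-1|\le C\eta$. Since $\langle Z_iV_B\rangle=\theta_i\langle V_B\rangle+Y_{iB}$,

$$|\tilde p_i-p_i|\le C\eta\theta_i+C|Y_{iB(i)}|/s .$$

The first claim follows from (3) for singletons. For the second, apply (3) on the intersection of $S$ with each block, taking $a_i$ to be the sign of $Y_{iB(i)}$. ∎

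An error of order $\eta$ is too large for workers with $p_i$ close to $\alpha$. The second estimate improves it by a factor of order $\sqrt\alpha$ for these workers.

**Lemma 3.4** *There is an estimate $\hat p$, computed from the answers alone, with $|\hat p_i-p_i|\le C\eta\sqrt{p_i+\alpha}$ for all $i$.*

**Proof.** Let $\alpha_0$ be a sufficiently small absolute constant, fixed before $c_0$. If $\alpha\ge\alpha_0$, take $\hat p=\tilde p$. Assume now that $\alpha<\alpha_0$.

*Case 1: $\mathcal N_0$ is large.* We compare worker $i$ with three panels on the tasks where the panels agree. Put $\beta=(11\alpha)^{1/3}$. For disjoint sets, independence gives $f_Af_B\le f_{A\cup B}$.

List $\mathcal N_0\setminus\{i\}$ in order. By Lemma 3.1(c), there is a shortest prefix $A_1$ with $f_{A_1}\le\beta$. Without its last member it has error above $\beta$. Lemma 3.1(c) and the product inequality then show that the rest of the list has error at most $\beta^2$.

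Let $A_2$ be the shortest prefix of that rest with error at most $\beta$, and let $A_3$ be what remains. Deleting $i$ and the last members of $A_1,A_2$ gives, in the same way, $\beta^2f_{A_3}\le\beta^3$. Drop an endpoint from each even interval. We obtain three disjoint odd intervals of the list, each with error at most $\beta$.

Among all triples of disjoint odd intervals of the list, the estimator picks one whose majority votes $R_1,R_2,R_3$ are unanimous most often. We apply (2) for all $i$ and all triples, so this choice may depend on the data.

Let $\rho_a\le1/2$ be the error probability of $R_a$. The probability of non-unanimity lies between $\max_a\rho_a$ and $\sum_a\rho_a$. So the chosen triple has $\rho_a\le3\beta+C\eta\le C\alpha^{1/3}\le1/10$. Define

$$1-2\hat\rho_1=\big(\langle R_1R_2\rangle\langle R_1R_3\rangle/\langle R_2R_3\rangle\big)^{1/2},$$

and define $\hat\rho_2,\hat\rho_3$ symmetrically. Since $\mathbb ER_aR_b=(1-2\rho_a)(1-2\rho_b)$ for $a\ne b$, we get $|\hat\rho_a-\rho_a|\le C\eta$.

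Put $U=\prod_a(1-\rho_a)$ and $E=\prod_a\rho_a\le C\alpha$. Their plug-in estimates satisfy $|\hat U-U|\le C\eta$ and $|\hat E-E|\le C\alpha^{2/3}\eta$. Worker $i$ contradicts three unanimous panels with probability

$$d=p_iU+(1-p_i)E\le p_i+C\alpha.$$

Set $\hat p_i=(\hat d-\hat E)/(\hat U-\hat E)$. The denominator is at least $1/2$, so (2) gives

$$|\hat p_i-p_i|\le2\big(|\hat d-d|+|\hat E-E|+p_i|\hat U-U|\big)\le C\eta\sqrt{p_i+\alpha}.$$

*Case 2: $\mathcal N_0$ is small.* We use the majority of $\mathcal N_0$ as a proxy label and remove its bias. Write $f=f_{\mathcal N_0}$. Worker $i$ disagrees with this majority with probability $d_i\le p_i+\alpha$. We have $p=d+b(p)$, where

$$b_i(z)=z_i\,f(z)|_{z_i=1}-(1-z_i)\,f(z)|_{z_i=0}.$$

Differentiation gives

$$|\partial_jb_i|\le I_j\quad(j\ne i),\qquad|\partial_ib_i|\le I_i+2f. \tag{4}$$

Let $Q=\{z\in[0,1/2]^n:\|z-\tilde p\|_\infty\le\sqrt\alpha\}$, which contains $p$ by Lemma 3.3. On $Q$ we have $f\le\alpha+2|\mathcal N_0|\sqrt\alpha$. Since $|\mathcal N_0|\le288\ell+1$, a small enough $\alpha_0$ ensures $|\mathcal N_0|^2f\le1/8$ there. By (4) and Lemma 3.1(d), $b$ is $7/8$-Lipschitz on $Q$ in the supremum norm.

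Let $\Pi$ be coordinatewise projection onto $Q$. Define $\hat p$ as the fixed point of the contraction $z\mapsto\Pi(\hat d+b(z))$.

For the analysis, put $x=\Pi(\hat d+b(p))$. By (2), $|x_i-p_i|\le C\eta\sqrt{p_i+\alpha}$. Parametrize the segment from $p$ to $x$ by $[0,1]$. The function $f$ starts below $\alpha$, and by Lemma 3.2 its derivative is at most $C\eta\sqrt\alpha\le\alpha/2$ while $f\le2\alpha$. So $f\le2\alpha$ on the whole segment.

Lemma 3.2 and (4) now give $\|b(x)-b(p)\|_\infty\le C\eta\sqrt\alpha$. Therefore

$$\|\hat p-x\|_\infty\le\|b(\hat p)-b(p)\|_\infty\le\tfrac78\|\hat p-x\|_\infty+C\eta\sqrt\alpha .$$

Thus $\|\hat p-x\|_\infty\le C\eta\sqrt\alpha$, and the lemma follows. ∎

### 3.3 Certifying All Sets

Let $[u]$ denote $u$ clipped to the interval $[\alpha/2,2\alpha]$. If $\phi=f$ and $S$ is large, set $\hat\phi_S=[f_S(\tilde p)]$. Otherwise set $\hat\phi_S=[\phi_S(\hat p)]$.

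**Lemma 3.5** *If $r\le\alpha/4$ and $t\ge KH(\delta)/r^2$, then with probability at least $1-\delta$ every odd $S$ satisfies $|\hat\phi_S-[\phi_S(p)]|\le r$.*

**Proof.** For large $K$ we have $\eta\le c_0\sqrt\alpha$. Integrate the derivative of $[\phi_S]$ along the segment from $p$ to the estimate used for $S$. Only points $z$ with $\alpha/2\le\phi_S(z)\le2\alpha$ contribute. When $\hat p$ is used, Lemmas 3.2 and 3.4 bound the error by $C\eta\sqrt\alpha$.

When $\tilde p$ is used, let $z$ be a contributing point and put $\Gamma=\sum_{i\in S}|\tilde p_i-p_i|$. Since $f_S(z)\ge\alpha/2$, Hoeffding's inequality gives $\sum_{i\in S}(1-2z_i)\le C\sqrt{|S|\ell}$. So $\theta(S)\le C\sqrt{|S|\ell}+2\Gamma$. Substituting in Lemma 3.3 and absorbing the term $C\eta\Gamma$ yields

$$\Gamma\le C\sqrt{|S|}\,\big(\eta\sqrt\ell+\sqrt{n/t}\big).$$

By Lemma 3.1(b), the derivative at $z$ has absolute value at most $C(\alpha\ell\eta+\alpha\sqrt{n\ell/t})$.

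As $\alpha\ell\le\sqrt\alpha$, the error in both cases is at most $C\sqrt{H(\delta)/t}\le r$. ∎

## 4. KEY RESULTS

**Theorem 1** *Assume (A), and let $\phi$ be $f$ or $g$. With probability at least $1-\mu$, Algorithm 1 selects only feasible sets and the following hold.*

*(i) If $0<\varepsilon\le\alpha/2$, it explores for at most $CH(\mu)/\varepsilon^2$ rounds and selects an $\varepsilon$-optimal set in every later round.*

*(ii) If $\varepsilon=0$ and $\Delta>0$, then without knowing $\Delta$ it explores for at most*

$$C\,\frac{H(\mu)+\alpha\ln\ln(4\alpha/\Delta)}{\Delta^2}$$

*rounds and selects an optimal set in every later round.*

*If $\phi=g$ and true labels are observed, take $\hat p$ to be the clipped empirical error rates. Then the same conclusions hold for all $n$ and all $\alpha\in(0,1)$, assuming only $g_{\mathcal N}(p)<\alpha$.*

**Proof.** The values of $\delta$ sum to at most $\mu$, so we may assume that Lemma 3.5 holds at every checkpoint. The set $\mathcal N$ is feasible. Every other $S\in\mathcal A$ has $[\phi_S(p)]\le\hat\phi_S+r<\alpha$, so it is feasible too.

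(i) An odd set with $\phi_S(p)\le\alpha-\varepsilon$ has $\hat\phi_S\le\alpha-2r$, so it belongs to $\mathcal A$. An even set with this property contains such an odd set. Hence the final choice is $\varepsilon$-optimal.

(ii) When the loop ends, every odd $S\notin\mathcal A$ has $\hat\phi_S>\alpha+r$ and is infeasible. So the final choice is optimal. Every odd set satisfies $|[\phi_S(p)]-\alpha|\ge\Delta/2$, so the loop ends no later than the first $j$ with $r<\Delta/4$. For that $j$ we have $r\ge\Delta/8$ and $j\le\log_2(4\alpha/\Delta)$, which gives the bound.

With true labels, (2) gives the conclusion of Lemma 3.4 directly. For $\phi=g$, Lemmas 3.2 and 3.5 make no other use of (A). ∎

The next theorem applies to all adaptive algorithms, whether or not they separate exploration from exploitation.

**Theorem 2** *Let $n\ge5$, $\alpha\le1/10$ and $0<\varepsilon\le\alpha/1280$, and let $\tau$ be a positive integer. Consider an algorithm that knows the costs and observes the true labels. Suppose that on every instance satisfying (A), with probability at least $1-\mu$, it selects an $\varepsilon$-optimal set in all but at most $\tau$ rounds. Then*

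$$\tau\ge c\min\{T,\;H(\mu)/\varepsilon^2\}.$$

*The bound remains true when success is required only on instances with $\Delta\ge\varepsilon$, provided that $\phi=g$ or that $\varepsilon$ is below a positive threshold depending on $n$ and $\alpha$.*

**Proof.** We may assume $3\tau\le T$. We use a standard Fano-type reduction. Take $M\ge2$ instances with the same costs, such that no set is $\varepsilon$-optimal for two of them. Suppose the laws of $(Z_1,\dots,Z_n)$ have pairwise Kullback–Leibler divergence at most $D$.

A majority over the first $3\tau$ selections identifies the instance with probability at least $1-\mu$. Under the first instance, some other instance is named with probability at most $\mu/(M-1)$. The data processing inequality for these two instances gives

$$3\tau D\ge(1-\mu)\ln\frac{M-1}\mu-\ln2\ge c\ln(M/\mu). \tag{5}$$

To bound $D$ we use the Bernoulli inequality $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$.

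*One hidden worker.* Take equal positive costs. In instance $j$, let $p_j=\alpha-\varepsilon$ and let all other $p_i$ equal $\alpha+\varepsilon$. For $|S|\ge3$ and $v=\lceil|S|/2\rceil$,

$$g_S\le f_S\le\binom{2v}v(\alpha+\varepsilon)^v\le6(\alpha+\varepsilon)^2<\alpha-\varepsilon .$$

So (A) holds, $\Delta=\varepsilon$, and only $\{j\}$ is $\varepsilon$-optimal. Here $D\le C\varepsilon^2/\alpha$, and (5) gives $\tau\ge c\alpha\ln(n/\mu)/\varepsilon^2$. This settles $\phi=g$.

For $\phi=f$ it remains to prove $\tau\ge cn\alpha^2\ell/\varepsilon^2$. We may assume that $n\alpha\ell$ exceeds a large constant, since otherwise the bound just proved suffices. Then $n/\ell$ is also large, because $\alpha\ell^2\le1$. The largest odd $k\le n/144$ therefore satisfies $k\ge n/288$ and $k\ge8\ln(2/\alpha)$.

*A packing.* At most $(10en/k)^{k/10}$ sets have size at most $k/10$. Put $w_*=\lfloor(10en/k)^{k/5}\rfloor+1$. A union bound for uniformly random weights shows that some weights $w_i\in\{1,\dots,w_*\}$ give all these sets distinct sums.

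Let $w_0$ be the most common weight of a $k$-set, and let $\mathcal F$ consist of all $k$-sets of that weight. Then

$$|\mathcal F|\ge\frac{(n/k)^k}{kw_*}\ge\frac{27^k}{2k}\ge e^k .$$

Distinct $G,G'\in\mathcal F$ have $|G\cap G'|<0.9k$, because $G\setminus G'$ and $G'\setminus G$ have equal weight.

*Facts about majorities.* Suppose $|S|=2m+1$ and all members have $\theta_i\ge\theta'>0$. Let $W$ count the wrong members other than $j$. Comparing outcomes that differ in one answer gives $P(W=v+1)\le\frac{1-\theta'}{1+\theta'}P(W=v)$ for $v\ge m$. Summing this geometric series,

$$I_j\ge\theta'P(W\ge m)\ge\theta'f_S. \tag{6}$$

Let $F_u$ be the error of $u$ workers who each have error probability $p^\circ=(1-\theta)/2$, where $0<\theta<1$. Conditioning on the first $2m-1$ answers gives the classical jury identity

$$F_{2m-1}-F_{2m+1}=\frac\theta2\binom{2m}m\big(p^\circ(1-p^\circ)\big)^m.$$

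By (6),

$$F_{2m-1}\ge(1+\theta^2/2)F_{2m+1}\ge e^{\theta^2/4}F_{2m+1}. \tag{7}$$

We will choose $\theta$ with $\alpha/2\le F_k\le\alpha$. Hoeffding's bound $F_k\le e^{-k\theta^2/2}$ then gives $\theta\le1/2$. The Bretagnolle–Huber inequality states that $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$. Applied to the two values of the true label, it gives $F_k\ge\frac14e^{-3k\theta^2}$. Consequently

$$k\theta^2\ge\ell/9>1/4. \tag{8}$$

Any profile with all $\theta_i\ge\theta/2$ has $f_{\mathcal N}\le e^{-n\theta^2/8}\le\alpha^2$, so it satisfies (A).

*One hidden panel.* Choose $\theta$ with $F_k=\alpha-\varepsilon$, and take equal positive costs. Put $\lambda=80\varepsilon/(\alpha\theta k)$, which is at most $\theta/4$ by (8). In instance $G\in\mathcal F$, let $p_i=p^\circ$ on $G$ and $p_i=p^\circ+\lambda$ elsewhere. For odd $S$ with $|S|\le k$, (6) and (7) give

$$\ln\frac{f_S}{\alpha-\varepsilon}\ge\frac{\theta^2}8(k-|S|)+\frac{\lambda\theta}2|S\setminus G|\ge\frac{\lambda\theta}2\big(k-|S\cap G|\big).$$

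If $|S\cap G|\le0.95k$, the right side is at least $2\varepsilon/\alpha\ge\ln\frac\alpha{\alpha-\varepsilon}$, so $S$ is infeasible. Deleting a member extends this conclusion to even sets.

Thus an $\varepsilon$-optimal set has at most $k$ members, of which more than $0.95k$ lie in $G$. This cannot hold for two members of $\mathcal F$. By (8), $D\le Ck\lambda^2\le C\varepsilon^2/(\alpha^2\ell)$. Now (5) gives $\tau\ge ck\alpha^2\ell/\varepsilon^2$, as required.

*Instances with a gap.* For the last assertion, choose $\theta$ with $F_k=\alpha$. Let $I$ be the common value of $I_j$ for $k$ such workers, so $I\ge\theta\alpha$ by (6). Take costs proportional to $kw_*+w_i$, so that every set of more than $k$ workers costs more than every $k$-set. In instance $G\in\mathcal F$, put

$$p_i=p^\circ-\frac{40\varepsilon}I\left(w_i-\frac{w_0}k+\frac{\mathbf 1\{i\in G\}-0.95}k\right).$$

For $|S|=k$, Taylor expansion gives

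$$f_S=\alpha-40\varepsilon\left(w(S)-w_0+\frac{|S\cap G|}k-0.95\right)+O_{n,\alpha}(\varepsilon^2).$$

The bracket is at least $0.05$ if $S=G$ or $w(S)>w_0$. Otherwise it is at most $-0.05$. By (7), as $\varepsilon\to0$ the errors of smaller odd sets tend to limits above $\alpha$, and those of larger odd sets tend to limits below $\alpha$.

So for small enough $\varepsilon$, (A) holds, $\Delta\ge\varepsilon$, and $G$ is the only $\varepsilon$-optimal set. Two instances differ in at most $2k$ coordinates, each by $40\varepsilon/(kI)$. Hence $D\le C\varepsilon^2/(kI^2)\le C\varepsilon^2/(\alpha^2\ell)$, and (5) completes the proof. ∎

Finally, the incentive guarantee of [1] is retained. The argument is the standard one for exploration that ignores bids [9, 10].

**Theorem 3** *Algorithm 1 is ex-post monotone. Pay each worker $\bar c$ per exploration task. For each exploitation task, pay each selected worker the supremum of the bids in $[0,\bar c]$ at which she would be selected. For every realization of the answers, truthful bidding is then dominant and individually rational.*

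**Proof.** Neither the exploration length nor $\mathcal A$ depends on the bids. If a selected worker lowers her bid, all sets containing her become cheaper by the same amount and the other sets are unchanged. So the same set is chosen, which proves monotonicity. She is therefore selected below a threshold and rejected above it, and the threshold does not depend on her bid. Bidding her cost maximizes her utility and makes it nonnegative. ∎

## 5. SUMMARY AND FUTURE WORK

Under (A), true labels and known costs save at most a constant factor in worst-case exploration. The surrogate constraint needs only logarithmically many rounds in $n$. Assuring the actual error probability adds the unavoidable term $n\alpha^2\ln(1/\alpha)/\varepsilon^2$.

The constants are very large and have not been optimized. As in [1], the algorithm searches over subsets and is not polynomial time. Our lower bound does not include the iterated logarithm in Theorem 1(ii). For the exact error, it matches in terms of the gap only when the gap is sufficiently small. Larger gaps, weighted voting and correlated workers remain to be studied.

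## 6. REFERENCES

[1] S. Jain, S. Gujar, O. Zoeter, and Y. Narahari. A quality assuring multi-armed bandit crowdsourcing mechanism with incentive compatible learning. In *AAMAS*, 2014.

[2] S. Jain, S. Gujar, S. Bhat, O. Zoeter, and Y. Narahari. A quality assuring, cost optimal multi-armed bandit mechanism for expertsourcing. *Artificial Intelligence*, 254:44–63, 2018. Bounds are quoted from the preprint arXiv:1406.7157.

[3] A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 28(1):20–28, 1979.

[4] Y. Zhang, X. Chen, D. Zhou, and M. I. Jordan. Spectral methods meet EM: A provably optimal algorithm for crowdsourcing. In *NIPS*, 2014.

[5] T. Bonald and R. Combes. A minimax optimal algorithm for crowdsourcing. In *NIPS*, 2017.

[6] C. Gao and D. Zhou. Minimax optimal convergence rates for estimating ground truth from crowdsourced labels. arXiv:1310.5764, 2013.

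[7] Y. Liu and M. Liu. An online learning approach to improving the quality of crowd-sourcing. In *SIGMETRICS*, 2015.

[8] Y. Didwania, J. Nair, and N. Hemachandra. Unsupervised crowdsourcing with accuracy and cost guarantees. arXiv:2207.01988, 2022.

[9] M. Babaioff, Y. Sharma, and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. In *EC*, 2009.

[10] N. R. Devanur and S. M. Kakade. The price of truthfulness for pay-per-click auctions. In *EC*, 2009.
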